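\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mx}[1]{\mathbf{#1}}

\begin{document}

\title{On the Choice of the Ring in DVR-Based Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal linear network coding attains the optimal multicast rate over every discrete valuation ring (DVR). Convolutional network coding (CNC) is the case of rational power series. We show that, for scalar time-invariant codes, the choice of the DVR has an unbounded effect on the decoding delay. There are cyclic multicast networks with $O(n)$ nodes on which a $p$-adic code has delay at most $2$, while CNC over every field needs delay $\Omega(\sqrt n)$. The number $2$ cannot be lowered to $1$. More generally, let $\DD$ be a DVR with finite residue field and $\EE$ any DVR. For each $\delta\ge1$, we determine exactly the worst delay over $\EE$ among the networks that admit delay $\delta$ over $\DD$. It is finite for all $\delta$ if and only if the completion of $\DD$ embeds, as a local ring, in that of $\EE$. Finally, on acyclic networks with $N$ receivers that admit $p$-adic delay $1$, the best time-variant linear code over $\FF_p$ has worst-case delay $\Theta(\log N)$ for fixed $p$.
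\end{abstract}

\section{Introduction}

Linear network coding (LNC) attains the maxflow bound on an acyclic multicast network once the symbol field is large enough \cite{LYC,KM}. Small fields can behave irregularly \cite{SYLL,SLL}, but any field with more elements than there are receivers will do. On a network with cycles, the same rate is attained by convolutional network coding (CNC). Its coefficients lie in the ring $\FF[(D)]$ of rational power series in the unit-time delay $D$ \cite{KM,LY}. Li and Sun \cite{LS} showed that any discrete valuation ring (DVR) can take the place of $\FF[(D)]$. The simplest alternative is the ring $\ZZ_{(p)}$ of rational $p$-adic integers. A channel then carries one $p$-ary digit per unit time, and the nodes add with carries.

As the rate is the same for all DVRs, it is natural to compare them by decoding delay. Sun and Li \cite{SL} proved that the optimal delay of a given code at a receiver is the largest valuation of an invariant factor of the received submodule. The case of CNC is treated in \cite{GCS}, and the delay of random convolutional codes in \cite{GSCM}. Here we optimize over the code as well. Let $\delta_\DD(\NN)$ be the least delay with which some causal code over $\DD$ serves all receivers of a multicast network $\NN$. As in \cite{LS,SL}, codes are scalar and time-invariant unless stated otherwise. We ask:
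\begin{itemize}
\item Can some DVR achieve a smaller delay than CNC over every field?
\item If a network admits delay $\delta$ over one DVR, what delay is guaranteed over another?
\item Does the advantage of carries persist against linear codes that vary with time?
\end{itemize}

The first answer is yes. Example~\ref{ex:cyclic} gives, for every power of two $n$, an explicit cyclic network with $40n$ receivers on which $\ZZ_{(2)}$ achieves delay $2$. CNC on this network needs delay at least $\sqrt{n/40}$, whatever the size and characteristic of the field. Corollary~\ref{cor:gap} extends the separation to every prime and gives separations in the opposite direction. It also shows that on cyclic networks the characteristic of the symbol field affects the delay of CNC, however large the field is.

Theorem~\ref{thm:main} answers the second question exactly when the first DVR has a finite residue field, that is, a finite channel alphabet. For $\delta\ge1$, the guaranteed delay is $e\delta$, where $e$ is the least ramification index of a homomorphism between suitable truncations of the two rings. If there is no such homomorphism, the delay can be polynomially large in the size of the network. In particular, of two DVRs with the same finite residue field and non-isomorphic completions, each beats the other on some network.

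Theorem~\ref{thm:tv} answers the third question for acyclic networks of $p$-adic delay at most $1$. With $N$ receivers, time-variant linear codes over $\FF_p$ can need delay of order $\log N$, and that order always suffices.

The closest earlier results concern solvability of acyclic networks. Dougherty, Freiling and Zeger \cite{DFZ05,DFZ08} encode the characteristic of the field, and arbitrary polynomial equations, in non-multicast networks. A receiver there must cancel interference, which imposes equations on the code. A multicast receiver only needs a nonsingular matrix, so those constructions do not apply. Connelly and Zeger \cite{CZ} order finite commutative rings by the networks they solve. They show that the smallest such ring solving a network is a field, and that $\ZZ/p^k$ is strictly worse than $\ZZ/p$ for $k\ge2$. Multicast networks with nonlinear but no scalar linear binary solutions appear in \cite{DFZ04}. We know of no earlier separation in multicast delay between $p$-adic codes and CNC.

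Section~\ref{sec:model} states the main theorem and Section~\ref{sec:upper} proves its upper bound. Section~\ref{sec:tests} builds networks in which a small delay forces exact equalities between valuations. Section~\ref{sec:lower} derives a ring homomorphism from these equalities. Section~\ref{sec:tv} treats time-variant codes.

\section{Optimal Decoding Delay of a Network}\label{sec:model}

A network is a finite directed multigraph without loops, whose edges are unit-capacity channels. It has $N$ receivers and one source. The source has no incoming channel and $\omega$ outgoing \emph{source channels}, each carrying one data unit. Every receiver demands all $\omega$ data units.

Throughout, $\DD$ is a DVR with uniformizer $z$, valuation $\nu$ and \emph{finite} residue field, and $\EE$ is an arbitrary DVR with uniformizer $\pi$ and valuation $\nu'$. Valuations are extended to the fraction fields, and ring homomorphisms preserve $1$. The following notions apply to both rings.

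A $\DD$-LNC has a coefficient $k_{g,h}\in\DD$ for each adjacent pair $(g,h)$ of channels. It is \emph{causal} if every cycle contains a pair whose coefficient is a non-unit. All our codes are causal. The matrix $\mx K=[k_{g,h}]$ is then nilpotent modulo $z$, so $\mx I-\mx K$ is invertible over $\DD$. The \emph{coding vector} of a channel $h$ is column $h$ of $(\mx I-\mx K)^{-1}$, restricted to the rows of the source channels. We write $u_i$ for the $i$th unit column vector.

For a matrix $\mx F$ over $\DD$ with $r$ rows, let $\langle\mx F\rangle$ be its column module. Let $d(\mx F)$ be the least $\delta$ with $\langle\mx F\rangle\supseteq z^\delta\DD^r$, or $\infty$ if there is none. At full rank, this is the largest valuation of an invariant factor \cite[Theorem 3]{SL}. For square $\mx F$, we have $d(\mx F)\le\delta$ exactly when $z^\delta\mx F^{-1}$ exists and has entries in $\DD$. As observed in the proof of \cite[Theorem 7]{SL},
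\begin{equation}\label{eq:trunc}
\mx F\mx A\equiv z^\delta\mx I \pmod{z^{\delta+1}}\quad\Longrightarrow\quad d(\mx F)\le\delta ,
\end{equation}
because a matrix congruent to $\mx I$ modulo $z$ is invertible. Hence the image of $\langle\mx F\rangle$ modulo $z^{\delta+1}$ determines whether $d(\mx F)\le\delta$, and in that case it determines $\langle\mx F\rangle$.

The decoding delay at a receiver is $d(\mx F)$, where $\mx F$ is the matrix of its incoming coding vectors. The number $\delta_\DD(\NN)$ is the minimum, over all $\DD$-LNCs on $\NN$, of the largest delay at a receiver.

\begin{definition}\label{def:e}
Let $\delta\ge1$ and $\epsilon\in\{0,1\}$. Denote by $e_\epsilon(\delta)$ the least integer $e\ge1$ for which there is a ring homomorphism
\[
\iota:\DD\longrightarrow\EE/\pi^{e\delta+\epsilon}\EE
\]
that sends $z$ to the class of an element $\zeta$ with $\nu'(\zeta)=e$. If there is none, put $e_\epsilon(\delta)=\infty$.
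\end{definition}

\begin{theorem}\label{thm:main}
Let $\DD$ have a finite residue field and let $\delta\ge1$. Put $\epsilon=1$ if the residue field of $\EE$ is finite, and $\epsilon=0$ otherwise. Then
\[
\sup\{\delta_\EE(\NN):\ \delta_\DD(\NN)\le\delta\}=\delta\cdot e_\epsilon(\delta).
\]
When $\epsilon=1$, the supremum over acyclic networks has the same value.
\end{theorem}

This is the combination of Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\section{Transfer of a Code between DVRs}\label{sec:upper}

By \eqref{eq:trunc}, delay $\delta$ depends on the lowest $\delta+1$ digits of the coefficients. The next lemma shows that over a large residue field only $\delta$ digits need to be transferred, since the last can be chosen generically. Its proof uses the shortest-cycle augmentation familiar from matroid intersection \cite{Mur}. It also uses the fact that $z\DD/z^{\delta+1}\DD$ is a module over $\DD/z^\delta\DD$, as in Deligne's comparison of local fields \cite{Del}.

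\begin{lemma}\label{lem:generic}
Let $\iota,\zeta,e$ be as in Definition~\ref{def:e} with $\epsilon=0$. Let $\mx B$ be a square matrix over $\DD$ with $d(\mx B)\le\delta$, and let $\mx B'$ be a lift of $\iota(\mx B)$ to $\EE$ that vanishes wherever $\mx B$ does. Let $\mx Y$ have distinct indeterminates at the nonzero positions of $\mx B$ and zeros elsewhere. Then the polynomial
\[
P(\mx Y)=\zeta^{-\nu(\det\mx B)}\det(\mx B'+\zeta^\delta\mx Y)
\]
has coefficients in $\EE$ and is nonzero modulo $\pi$. Whenever $\mx Y$ is given values in $\EE$ that make $P(\mx Y)$ a unit, $d(\mx B'+\zeta^\delta\mx Y)\le e\delta$.
\end{lemma}

\begin{proof}
Let $z^{i_1},z^{i_2},\dots$ be the invariant factors of $\mx B$. Any lift $\mx X$ of $\iota(\mx B)$ is equivalent modulo $\pi^{e\delta}$ to $\mathrm{diag}(\zeta^{i_j})$. So the valuations of its invariant factors, truncated at $e\delta$, are the numbers $ei_j$. Therefore
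\begin{equation}\label{eq:lift}
\nu'(\det\mx X)\ge e\,\nu(\det\mx B),\quad\text{with equality if and only if } d(\mx X)\le e\delta .
\end{equation}
This gives the last assertion. It also shows that the multilinear polynomial $P$ takes values in $\EE$ at all $0$--$1$ points, so its coefficients lie in $\EE$. It remains to find a coefficient that is a unit.

Put $\mx A=z^\delta\mx B^{-1}$. A \emph{matching} $\mu$ is a set of nonzero positions of $\mx B$ in distinct rows and distinct columns. Let $I$ and $J$ be the sets of these rows and columns, and let $\mx B_\mu$ result from deleting them. Call $\mu$ \emph{tight} if $\nu(\det\mx B_\mu)=\nu(\det\mx B)-\delta|\mu|$. By Jacobi's identity for complementary minors, this holds exactly when the submatrix $\mx A[J,I]$ is invertible over $\DD$.

The empty matching is tight. Take a tight $\mu$ of maximum size. The matrix $\mx A_\mu=z^\delta\mx B_\mu^{-1}$ is the Schur complement of $\mx A[J,I]$ in $\mx A$, so its entries lie in $\DD$. Define a digraph on the rows of $\mx B_\mu$, with an arc $i\to l$ if there is a $j$ such that $(\mx B_\mu)_{ij}\ne0$ and $(\mx A_\mu)_{jl}$ is a unit.

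This digraph has no cycle, not even a loop. Otherwise take a shortest cycle $i_1\to\dots\to i_s\to i_1$, with witnesses $j_1,\dots,j_s$. By minimality, $(\mx A_\mu)_{j_ai_b}$ is a unit exactly when $b\equiv a+1\pmod s$. So the $j_a$ are distinct and these $s^2$ entries form an invertible matrix. The positions $(i_a,j_a)$ are then a tight matching of $\mx B_\mu$, and adding them to $\mu$ contradicts maximality.

Lift $\iota(\mx A_\mu)$ to a matrix $\mx A'$ over $\EE$, choosing for each non-unit entry $za$ a lift $\zeta a'$ in which $a'$ lifts $\iota(a)$. All entries of $\mx B'_\mu\mx A'$ are divisible by $\zeta^\delta$. If there is no arc $i\to l$, then $z$ can be cancelled from the $(i,l)$ entry of the equation $\mx B_\mu\mx A_\mu=z^\delta\mx I$ before $\iota$ is applied. In that position, $\mx B'_\mu\mx A'$ therefore agrees with $\zeta^\delta\mx I$ modulo $\zeta^{\delta+1}$.

In a topological order of the digraph, $\zeta^{-\delta}\mx B'_\mu\mx A'$ is thus unitriangular modulo $\pi$. Hence $d(\mx B'_\mu)\le e\delta$. Applying \eqref{eq:lift} to $\mx B_\mu$ gives $\nu'(\det\mx B'_\mu)=e\,\nu(\det\mx B)-e\delta|\mu|$. So the coefficient of $\prod_{(i,j)\in\mu}Y_{ij}$ in $P$ is a unit.
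\end{proof}

\begin{theorem}\label{thm:upper}
Let $\NN$ have $N$ receivers, and let $\delta\ge1$ and $\delta_\DD(\NN)\le\delta$.

\emph{(a)} $\delta_\EE(\NN)\le\delta\, e_1(\delta)$.

\emph{(b)} If the residue field of $\EE$ has more than $N$ elements, then $\delta_\EE(\NN)\le\delta\, e_0(\delta)$.

\noindent When the bound is finite, it is met by a code whose coefficients lift the $\iota$-images of those of an optimal $\DD$-LNC.
\end{theorem}

\begin{proof}
Fix an optimal $\DD$-LNC. By Nakayama's lemma, each receiver $v$ has $\omega$ incoming channels whose coding vectors generate its received submodule. Let $\mx F_v$ be the matrix of these vectors.

As in the matrix completion approach \cite{HKM}, form a square matrix $\mx B_v$ with one row per channel. Its columns are the columns of $\mx I-\mx K$ at the non-source channels, together with $u_h$ for the $\omega$ chosen channels $h$. Left multiplication by $(\mx I-\mx K)^{-1}$ shows that $\mx B_v$ is equivalent to $\mathrm{diag}(\mx I,\mx F_v)$. So $d(\mx B_v)=d(\mx F_v)$, and the same holds for any $\EE$-LNC.

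Lift each $\iota(k_{g,h})$ to $\EE$, keeping zero coefficients zero. Non-units go to non-units, so the resulting code is causal. Let $\mx B'_v$ be its matrices.

(a) The equation $\mx B_v\mx A=z^\delta\mx I$ yields $\mx B'_v\mx A'\equiv\zeta^\delta\mx I\pmod{\pi^{e\delta+1}}$ for a lift $\mx A'$ of $\iota(\mx A)$. By \eqref{eq:trunc}, $d(\mx B'_v)\le e\delta$.

(b) Apply Lemma~\ref{lem:generic} to each $\mx B_v$, using the same indeterminates for all $v$ in the columns taken from $\mx I-\mx K$. The product of the $N$ polynomials is nonzero modulo $\pi$ and has degree at most $N$ in each indeterminate. So some choice of values makes it a unit. In each perturbed column, the entry that was $1$ by construction is now congruent to $1$ modulo $\pi^{e\delta}$. Divide the column by this entry. The results are the matrices of a single $\EE$-LNC, whose coefficients still lift the $\iota(k_{g,h})$ and whose delay is at most $e\delta$.
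\end{proof}

\section{Networks that Compare Valuations}\label{sec:tests}

Fix $\delta\ge1$. A \emph{cell} is a network with $r$ source channels and no receivers, equipped with a $\DD$-LNC and a set of \emph{marked} channels. Each marked channel is the only channel entering its head node. To \emph{tap} it is to add a channel leaving that node. A channel is \emph{computed from} some marked channels if it is the only output of a node whose inputs are taps of them.

We name marked channels by their coding vectors. A \emph{realization} of the cell is an $\EE$-LNC on it, and $x'$ denotes the coding vector of $x$ in the realization.

\begin{definition}
Let $x,y$ be distinct marked channels. A \emph{link} from $x$ to $y$ is a set $H$ of $r-1$ other marked channels such that
\[
\langle H,x\rangle=\langle H,y\rangle\supseteq z^\delta\DD^r .
\]
Its \emph{gain} in a realization is $\gamma(H)=\nu'(\det[H',y'])-\nu'(\det[H',x'])$. A \emph{test} $(x,y;H_+,H_-)$ consists of two links from $x$ to $y$, possibly equal. A realization \emph{passes it at level $k$} if the four matrices $[H'_\pm,x']$, $[H'_\pm,y']$ have $d\le k$ and $\gamma(H_+)=\gamma(H_-)$.
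\end{definition}

Rescaling coordinates or coding vectors by nonzero elements of the fraction field does not change $\gamma(H_+)-\gamma(H_-)$. The next lemma enforces tests through the classical discrepancy bound for Hadamard matrices \cite{AS}.

\begin{lemma}\label{lem:amp}
Given a cell, $\tau\ge1$ tests and a power of two $n$, there is a network $\NN_n$ with $\omega=rn$, $4\tau n$ receivers, $O(n)$ nodes and $O(n^2)$ channels such that:

\emph{(a)} $\delta_\DD(\NN_n)\le\delta$;

\emph{(b)} for every DVR $\EE$, if $k=\delta_\EE(\NN_n)<\sqrt{n/(4\tau)}$, then some realization passes all the tests at level $k$.

\noindent The network is acyclic if the cell is.
\end{lemma}

\begin{proof}
Take $n$ copies of the cell and merge their source nodes. Write $x_c$ for the channel $x$ in copy $c$. For each test $(x,y;H_+,H_-)$, make the following additions.
\begin{itemize}
\item For $1\le c<n$, add a marked \emph{coupler} channel computed from $y_c$ and $x_{c+1}$.
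\item Let $s\in\{+,-\}^n$ range over the rows of an $n\times n$ Hadamard matrix and their negatives. For each $s$, add two receivers. Both tap the $n-1$ couplers and, in every copy $c$, the channels of $H_{s_c}$. The \emph{left} receiver also taps $x_1$, and the \emph{right} receiver also taps $y_n$.
\end{itemize}
Every receiver has exactly $rn$ incoming channels.

(a) Use the given code in each copy and coefficient $1$ elsewhere. The module of a left receiver contains $x_1$. If it contains $x_c$, then by the link property it contains $y_c$ and the submodule $z^\delta\DD^r$ of copy $c$. For $c<n$, the coupler $y_c+x_{c+1}$ then yields $x_{c+1}$. By induction the module contains $z^\delta\DD^{rn}$. Right receivers are symmetric.

(b) Take an $\EE$-LNC of delay $k$. Setting the coefficients of the receivers' taps to $1$ can only enlarge the received submodules, so assume this is done. The code gives a realization on each copy. Fix a test, and let its couplers carry $\alpha_cy'_c+\beta_cx'_{c+1}$.

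The matrix of a left receiver is block triangular, with diagonal blocks $[H'_{s_c},\beta_{c-1}x'_c]$. That of a right receiver is block triangular, with diagonal blocks $[H'_{s_c},\alpha_cy'_c]$. Here $\beta_0=\alpha_n=1$. The inverse of a diagonal block is a submatrix of the whole inverse, so each block has $d\le k$. Hence all $\alpha_c,\beta_c$ are nonzero, and the four matrices of the test have $d\le k$ in every copy.

The left and right matrices for the same $s$ differ in one column. By Cramer's rule, the ratio of their determinants and its reciprocal both lie in $\pi^{-k}\EE$. With $\gamma_c$ the gain in copy $c$, this says
\[
\Bigl|\sum_c\gamma_c(H_{s_c})+\sum_{c<n}\nu'(\alpha_c/\beta_c)\Bigr|\le k .
\]
Put $\Delta_c=\gamma_c(H_+)-\gamma_c(H_-)$. Comparing $s$ with $-s$ eliminates the couplers and gives $|\sum_cs_c\Delta_c|\le2k$. By orthogonality of the Hadamard rows, $\sum_c\Delta_c^2\le4k^2$. The $\Delta_c$ are integers, so at most $4k^2$ copies fail this test. As $4\tau k^2<n$, some copy passes every test.
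\end{proof}

Cycles enter only through the following device. A \emph{feedback pair} on marked channels $x,y$ consists of a marked channel $g$ computed from $x$ and $h$, and a marked channel $h$ computed from $y$ and $g$. We equip it with the causal rules $g=(1-z)x+zh$ and $h=(1-z)y+g$, which give
\[
g=x+zy,\qquad h=x+y .
\]

\begin{lemma}\label{lem:pair}
In any realization of a feedback pair, $g'$ and $h'$ lie in the span of $x'$ and $y'$. If $x',y'$ are linearly independent and $h'$ is not a multiple of $y'$, then $g'$ and $h'$ are proportional to $x'+\xi y'$ and $x'+\eta y'$, respectively, where $\xi\in\pi\eta\EE$.
\end{lemma}

\begin{proof}
We have $g'=\kappa_1x'+\lambda_1h'$ and $h'=\kappa_2y'+\lambda_2g'$, and causality gives $\lambda_1\lambda_2\in\pi\EE$. Thus
\[
(1-\lambda_1\lambda_2)g'=\kappa_1x'+\lambda_1\kappa_2y',\qquad
(1-\lambda_1\lambda_2)h'=\lambda_2\kappa_1x'+\kappa_2y' .
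\]
Under the hypothesis, $\lambda_2\kappa_1\neq0$, and $\xi=\lambda_1\lambda_2\eta$.
\end{proof}

\begin{example}\label{ex:cyclic}
Let $\DD=\ZZ_{(2)}$, $z=2$, $\delta=2$ and $r=3$, with indices taken modulo $3$. We extend the non-Fano configuration, which also underlies \cite{DFZ05}. The marked channels are the source channels $u_i$ and
\[
2u_i,\quad o=u_1+u_2+u_3,\quad a_i=u_{i+1}+u_{i+2},\quad b=u_2+2u_3,
\]
\[
g_i=a_i+4u_{i+2},\qquad h_i=a_i+2u_{i+2}.
\]
Here $(b,a_1)$ is a feedback pair on $u_2,u_3$, and $(g_i,h_i)$ is a feedback pair on $a_i,2u_{i+2}$. Each remaining channel is computed from the source channels in its support. There are ten tests:
\[
\begin{array}{ll}
\mathrm{T1}_i:\ (o,a_i;\{u_i,u_{i+2}\},\{u_i,u_{i+1}\}), &
\mathrm{T2}_i:\ (o,a_i;\{u_i,u_{i+2}\},\{u_i,g_i\}),\\[2pt]
\mathrm{T3}_i:\ (a_i,2u_{i+2};\{u_i,h_i\},\{a_{i+1},a_{i+2}\}), &
\mathrm{T4}:\ (a_3,2u_3;\{u_1,b\},\{a_1,a_2\}).
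\end{array}
\]
The listed sets are links. All determinants involved are $\pm1,\pm2$ or $\pm4$, and the modules agree because
\[
o-a_i=u_i,\qquad h_i-a_i=a_i+a_{i+1}-a_{i+2}=2u_{i+2},\qquad u_1+b-a_3=2u_3 .
\]

Suppose a realization passes these tests. Its test matrices are nonsingular, so by Lemma~\ref{lem:pair} we may rescale it to $u_i'=(2u_i)'=u_i$, $o'=o$ and
\[
a'_i=u_{i+1}+\alpha_iu_{i+2},\quad b'=u_2+\beta u_3,\quad
g'_i=a'_i+\xi_iu_{i+2},\quad h'_i=a'_i+\eta_iu_{i+2},
\]
where $\nu'(\xi_i)>\nu'(\eta_i)$ and $\nu'(\beta)>\nu'(\alpha_1)$. Let $e<\infty$ be the valuation of $\det[a'_1,a'_2,a'_3]=1+\alpha_1\alpha_2\alpha_3$. The tests T1 to T4 give, in turn,
\[
\nu'(\alpha_i)=0,\qquad \nu'(\alpha_i-1+\xi_i)=\nu'(\xi_i),\qquad \nu'(\eta_i)=e,\qquad \nu'(\beta)=e .
\]
So $e>0$ and $\nu'(\alpha_i-1)\ge\nu'(\xi_i)>e$. Hence $1+\alpha_1\alpha_2\alpha_3\equiv2\pmod{\pi^{e+1}}$, and $\nu'(2)=e$.

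In $\FF[(D)]$ the element $2$ is zero or a unit, so no such realization exists. By Lemma~\ref{lem:amp}, $\NN_n$ has $40n$ receivers and admits $2$-adic delay $2$, while CNC over every field needs delay at least $\sqrt{n/40}$. \hfill$\blacksquare$
\end{example}

\begin{example}
In Example~\ref{ex:cyclic}, delete $b$, the $g_i$ and T4. Compute $a_1$ and the $h_i$ from the source channels in their supports, and replace $g_i$ by $h_i$ in $\mathrm{T2}_i$. The cell is now acyclic, and the nine tests are valid with $\delta=1$. They give $\nu'(\alpha_i)=0$ and $\nu'(\alpha_i-1+\eta_i)=\nu'(\eta_i)=e$. If the residue field is $\FF_2$, this forces $\nu'(\alpha_i-1)>e$, and again $\nu'(2)=e<\infty$. We obtain acyclic networks with $36n$ receivers that admit $2$-adic delay $1$, while binary CNC needs delay at least $\sqrt n/6$. \hfill$\blacksquare$
\end{example}

\section{Recovery of a Ring Homomorphism from a Code}\label{sec:lower}

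We now build a cell that tests the whole arithmetic of $\DD/z^{\delta+1}\DD$. The proof reduces a realization to an entrywise map on matrices and shows that this map is a ring homomorphism. A similar rigidity is known for entrywise positivity preservers over finite fields \cite{GGVY}. The acyclic case needs a form of the induced Ramsey theorem for bipartite graphs \cite{GRS}, whose standard proof we adapt.

\begin{lemma}\label{lem:ramsey}
Let $\mx U$ be a matrix over a finite nonzero ring $R$, and let $Q\ge2$. There is a matrix $\mx W$ over $R$ with the following property. Every $Q$-colouring of its entries leaves a copy of $\mx U$, up to the order of rows and columns, in which the colour of a nonzero entry depends only on its value.
\end{lemma}

\begin{proof}
Let $\mx U$ have $m$ rows, let $a_1,\dots,a_\ell$ be the nonzero elements of $R$, and put $L=mQ^\ell$. Give $\mx W$ a large ordered set of rows. For every set of $\ell L$ rows, give it a column supported there whose nonzero entries read $a_1\cdots a_\ell$, repeated for $L$ periods.

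By Ramsey's theorem for $\ell L$-subsets, there is a set $X$ of rows, as large as we wish, such that all columns supported in $X$ show the same sequence of colours on their supports. Some $m$ periods $t_1<\dots<t_m$ of this sequence are identical. Choose rows $x_1<\dots<x_m$ in $X$, with many elements of $X$ before, between and after them.

For column $j$ of $\mx U$, choose a support in $X$ that omits $x_i$ if $U_{ij}=0$, and otherwise places $x_i$ at the letter $U_{ij}$ of period $t_i$. The spare elements of $X$ fill the other places and make these supports distinct. The chosen rows and columns form the required copy.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\DD$ with finite residue field and $\delta\ge1$. Let $n$ range over the powers of two.

\emph{(a)} There are $c>0$ and networks $\NN_n$ with $O(n)$ nodes and $O(n^2)$ channels such that $\delta_\DD(\NN_n)\le\delta$ and, for every DVR $\EE$,
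\[
\delta_\EE(\NN_n)\ge\min\{\delta\,e_0(\delta),\ c\sqrt n\}.
\]

\emph{(b)} For each $Q\ge2$, there are $c>0$ and acyclic networks $\NN_n$ of the same order of size such that $\delta_\DD(\NN_n)\le\delta$ and, for every DVR $\EE$ whose residue field has at most $Q$ elements,
\[
\delta_\EE(\NN_n)\ge\min\{\delta\,e_1(\delta),\ c\sqrt n\}.
\]
The constants depend only on $\DD$, $\delta$ and, in \emph{(b)}, $Q$.
\end{theorem}

\begin{proof}
Put $\epsilon=0$, $t=1$ in case (a), and $\epsilon=1$, $t=(Q-1)!$ in case (b). Identify the finite ring $R=\DD/z^{\delta+1}\DD$ with a set of representatives in $\DD$ that contains $0,1,z,\dots,z^\delta$. Call a square matrix \emph{admissible} if it has $d\le\delta$.

\medskip\noindent\emph{Step 1: the cell.}
Let $\mx P$ be the $t\times t$ cyclic shift matrix. For $a,b,b^*\in R$, put $f=a+bb^*\in R$ and
\[
\mx A(a,b,b^*)=\begin{bmatrix}
z^\delta\mx I & a\mx P & b\mx P & f\mx P\\
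\mx I&\mx I&\mx 0&\mx 0\\
b^*\mx I&\mx 0&\mx I&\mx 0\\
\mx 0&\mx I&\mx 0&\mx I
\end{bmatrix}.
\]
The Schur complement of the lower right $3t\times3t$ block is $z^\delta\mx I-(a+bb^*-f)\mx P$, which equals $z^\delta\mx I$ over $R$. So this matrix is admissible, with $3t$ invariant factors $1$ and $t$ invariant factors $z^\delta$.

In case (a), let $s=4$. In case (b), apply Lemma~\ref{lem:ramsey} to the block diagonal sum $\mx U$ of all these matrices, and let $s\ge4t$ exceed both dimensions of the resulting $\mx W$.

Choose a square matrix over $R$, of order $m>s$, that is \emph{rich} in the following sense. For any at most $s$ rows, every assignment of values to them occurs in more than $s$ columns, and the same holds with rows and columns interchanged. A random matrix of large order $m$ is rich with high probability, since there are polynomially many conditions and each fails with probability exponentially small in $m$. A rich matrix contains every matrix over $R$ with at most $s$ rows and $s$ columns.

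Add an all-one row $0$ and an all-one column $0$ to get a matrix $\mx M$ with $r=m+1$ rows. We call the rich part its \emph{interior}. In case (a), also append the columns $u_0+zu_1$ and $u_0+u_1$.

The marked channels of the cell are the source channels $u_i$, the vectors $z^\delta u_i$ and the columns of $\mx M$. The two appended columns form a feedback pair on $u_0,u_1$. Every other non-source marked channel is computed from the source channels in its support. Apply Lemma~\ref{lem:amp} with all $\tau$ possible tests, and put $c=(4\tau)^{-1/2}$.

It suffices to take a realization that passes all tests at level $k$ and to find a homomorphism as in Definition~\ref{def:e} with $e\delta\le k$. Let $\mx M'$ be the realized matrix. It vanishes wherever $\mx M$ does, and $(z^\delta u_i)'$ is a multiple of $u_i$.

\medskip\noindent\emph{Step 2: exchanging a row or a column.}
Call two admissible submatrices of $\mx M$ \emph{neighbours} if they differ in one column and have the same column module, or differ in one row and have the same row module. Each such pair gives a link.

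First let the submatrices be $\mx M[I,J\cup\{j\}]$ and $\mx M[I,J\cup\{j^*\}]$. The columns in $J$ and the $u_l$ with $l\notin I$ form a link from column $j$ to column $j^*$. Indeed, both modules in question are the preimage of the common column module under projection to the coordinates $I$.

Next let them be $\mx M[I\cup\{i\},J]$ and $\mx M[I\cup\{i^*\},J]$. Let $H$ consist of the columns in $J$ and the $u_l$ with $l\notin I\cup\{i,i^*\}$. For each $l\in I\cup\{i\}$, some $\DD$-combination of the columns in $J$ agrees with $z^\delta u_l$ on the rows $I\cup\{i\}$. On the columns $J$, row $i^*$ is a $\DD$-combination of these rows. So the entry of this combination in row $i^*$ is divisible by $z^\delta$. Hence $\langle H,z^\delta u_{i^*}\rangle\supseteq z^\delta\DD^r$, and likewise $\langle H,z^\delta u_i\rangle\supseteq z^\delta\DD^r$. The two modules are therefore equal, and $H$ is a link from $z^\delta u_i$ to $z^\delta u_{i^*}$.

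In particular, any two entries of row $0$, or of column $0$, give a \emph{reference link}. The matrices of these links are nonsingular in the realization, so all $M'_{0j}$, $M'_{i0}$ and $(z^\delta u_i)'$ are nonzero. Rescale $\mx M'$ to the matrix $\mx T$ with
\[
T_{ij}=\frac{M'_{ij}M'_{00}}{M'_{i0}M'_{0j}},
\]
and rescale the other marked vectors to unit vectors. Row $0$ and column $0$ of $\mx T$ consist of ones, so all reference links now have gain $0$. Every link above forms a test with a reference link. Consequently,
\begin{equation}\label{eq:neigh}
\text{neighbours in $\mx M$ give nonzero minors of equal valuation in $\mx T$.}
\end{equation}

\medskip\noindent\emph{Step 3: valuations.}
Two nonzero entries of $\mx M$ with equal valuation in a common row or column are neighbours. By richness, any two interior entries with the same valuation $j\le\delta$ are joined by a chain of such pairs. So the corresponding entries of $\mx T$ have a common valuation $w_j$. Comparison with column $0$ gives $w_0=0$. Put $e=w_1$.

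An admissible interior submatrix of order at most $s$ can be reduced to its Smith form by elementary operations over $R$. Apart from reordering, each operation replaces one row or column and preserves the corresponding module. By richness, the new row or column occurs in the interior outside the current submatrix. By the remark after \eqref{eq:trunc}, each step thus leads to a neighbour. The final submatrix is diagonal in $\mx M$ and hence in $\mx T$. So \eqref{eq:neigh} gives:
\begin{equation}\label{eq:smith}
\text{invariant factors } z^{i_1},z^{i_2},\dots \text{ give a minor of $\mx T$ of valuation } w_{i_1}+w_{i_2}+\cdots .
\end{equation}
Applying this to $\left[\begin{smallmatrix}z&1\\0&z^j\end{smallmatrix}\right]$ with $j<\delta$ gives $w_1+w_j=w_{j+1}$. Thus $w_j=ej$.

Let $a\ne b$ be two interior entries in one row. With row $0$ they form the admissible submatrix $\left[\begin{smallmatrix}1&1\\a&b\end{smallmatrix}\right]$, which has an identical neighbour in the interior. By \eqref{eq:neigh} and \eqref{eq:smith},
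\begin{equation}\label{eq:diff}
\text{the corresponding entries of $\mx T$ differ by an element of valuation } e\,\nu(a-b).
\end{equation}
The same holds within a column. Taking $a=1+z$ and $b=1$ shows that $e\ge0$. So the interior entries of $\mx T$ lie in $\EE$.

Two equal interior entries $a$ in one row or column can both be compared, by \eqref{eq:diff}, with an entry $a+z^\delta$ in that row or column. Any two equal interior entries are joined by a chain of such pairs. Hence
\begin{equation}\label{eq:cong}
\text{equal interior entries of $\mx M$ give entries of $\mx T$ that are congruent modulo }\pi^{e\delta}.
\end{equation}

To bound $e$, take an interior submatrix $\left[\begin{smallmatrix}1&z^\delta\\z^\delta&1\end{smallmatrix}\right]$. In $\mx T$, the product of its off-diagonal entries divided by the product of its diagonal entries has valuation $2e\delta$. This ratio is the same in $\mx M'$. Each of the four entries $M'_{ij}$ lies in $\EE$. Each also has valuation at most $k$, because column $j$ and the $u_l$ with $l\neq i$ form a matrix that occurs in a test. Hence $e\delta\le k$.

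\medskip\noindent\emph{Step 4: an entrywise map.}
In case (a), the entries of the appended columns in row $1$ are $z$ and $1$. By \eqref{eq:neigh}, their valuations in $\mx T$ are $e$ and $0$. Lemma~\ref{lem:pair} then gives $e\ge1$.

In case (b), each class modulo $\pi^{e\delta}$ splits into at most $Q$ classes modulo $\pi^{e\delta+1}$. Number these, and colour each interior position by the number of the class of its entry in $\mx T$. The interior contains $\mx W$, so it contains a copy of $\mx U$ as in Lemma~\ref{lem:ramsey}.

In both cases $e\delta+\epsilon\ge1$, and \eqref{eq:cong} yields a map
\[
\varphi:R\longrightarrow\EE/\pi^{e\delta+\epsilon}\EE,\qquad\varphi(0)=0,
\]
such that every $\mx A(a,b,b^*)$ has an interior copy on which $T_{ij}$ lifts $\varphi(M_{ij})$. For $j\le\delta$, the class $\varphi(z^j)$ has a lift of valuation $ej$. Dividing $\varphi$ and these copies by a common unit, we may assume $\varphi(1)=1$.

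\medskip\noindent\emph{Step 5: $\varphi$ is a ring homomorphism.}
Let $\theta\in\EE$ lift $\varphi(a)+\varphi(b)\varphi(b^*)-\varphi(a+bb^*)$, and let $\rho$ lift $\varphi(z^\delta)$ with $\nu'(\rho)=e\delta$. Consider the copy of $\mx A(a,b,b^*)$ in $\mx T$. Its lower right block is invertible over $\EE$. By \eqref{eq:smith}, the Schur complement $\mx S$ satisfies
\[
\mx S\equiv\rho\mx I-\theta\mx P\pmod{\pi^{e\delta+\epsilon}},\qquad \nu'(\det\mx S)=te\delta .
\]
In case (a), $t=1$, and it follows at once that $\theta\equiv0\pmod{\pi^{e\delta}}$.

In case (b), suppose that $j=\nu'(\theta)\le e\delta$. Then
\[
\pi^{-jt}\det\mx S\equiv(\rho/\pi^j)^t-(\theta/\pi^j)^t\pmod\pi .
\]
If $j<e\delta$, the right side is a unit, so $\nu'(\det\mx S)<te\delta$. If $j=e\delta$, it vanishes modulo $\pi$, because the order of the multiplicative group of the residue field divides $t$. Then $\nu'(\det\mx S)>te\delta$. Both are impossible, so $\theta\equiv0\pmod{\pi^{e\delta+1}}$.

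Thus $\varphi(a+bb^*)=\varphi(a)+\varphi(b)\varphi(b^*)$ for all $a,b,b^*$, and $\varphi$ is a ring homomorphism. As $\varphi(z)$ is nilpotent, $e\ge1$ in case (b) as well. Composing $\varphi$ with $\DD\to R$ gives $e_\epsilon(\delta)\le e$, and hence $\delta\,e_\epsilon(\delta)\le k$.
\end{proof}

Letting $n\to\infty$ and using Theorem~\ref{thm:upper} proves Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:gap}
Fix a prime $p$ and a prime power $q$. For each of the following properties, there are cyclic multicast networks with $O(n)$ nodes that have it.

\emph{(a)} The delay is at most $2$ over $\ZZ_{(p)}$, and $\Omega(\sqrt n)$ for CNC over every field.

\emph{(b)} The delay is at most $2$ for CNC over $\FF_p$, and $\Omega(\sqrt n)$ over $\ZZ_{(\ell)}$ for every prime $\ell$.

\emph{(c)} The delay is at most $1$ for CNC over $\FF_q$, and $\Omega(\sqrt n)$ over every DVR whose residue field does not contain $\FF_q$.

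\noindent In \emph{(a)}, the number $2$ cannot be replaced by $1$.
\end{corollary}

\begin{proof}
In each case $e_0(\delta)=\infty$, so Theorem~\ref{thm:lower}(a) applies. In (a), $p$ is zero or a unit in $\FF[(D)]$, so it is not congruent modulo $D^{2e}$ to an element of valuation $e$. In (b), $p\ne0$ in $\ZZ/\ell^{2e}$. In (c), $\iota$ would induce an embedding of residue fields.

For the last claim, $e_0(1)=1$ when $\DD=\ZZ_{(p)}$ and $\EE=\FF[(D)]$ with $\FF$ of characteristic $p$. By Theorem~\ref{thm:upper}(b), $p$-adic delay at most $1$ implies CNC delay at most $1$ over every such $\FF$ with $|\FF|>N$.
\end{proof}

\begin{corollary}\label{cor:class}
Let $\DD$ have a finite residue field, and let $\widehat\DD,\widehat\EE$ be the completions. The following are equivalent:

\emph{(a)} For each $\delta$, the delay $\delta_\EE$ is bounded on the networks with $\delta_\DD\le\delta$.

\emph{(b)} There is an integer $e\geq 1$ with $\delta_\EE(\NN)\le e\,\delta_\DD(\NN)$ for all $\NN$.

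\emph{(c)} There is an injective local homomorphism $\widehat\DD\to\widehat\EE$.

\noindent If the residue fields have the same size and $\delta_\EE\le\delta_\DD$ on all networks, then $\widehat\DD\cong\widehat\EE$.
\end{corollary}

\begin{proof}
Clearly (b) implies (a). Given (c), let $e$ be the valuation of the image of $z$. Then (b) follows from the proof of Theorem~\ref{thm:upper}(a), which is also valid for $\delta=0$.

Assume (a). By Theorem~\ref{thm:lower}(a), every $e_0(\delta)$ is finite. The corresponding homomorphisms $\iota_\delta$ vanish on $z^\delta$, so they extend to $\widehat\DD$. They also embed the residue field $\FF_q$ of $\DD$ in the residue field $\FF$ of $\EE$. Let $p$ be the characteristic of $\FF_q$.

If $p=0$ in $\DD$, then $p\in\pi^\delta\EE$ for all $\delta$, so $p=0$ in $\EE$. The completions are then $\FF_q[[z]]$ and $\FF[[\pi]]$ \cite[Ch.~II, \S4]{Ser}, and $z\mapsto\pi$ gives (c).

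Otherwise, taking $\delta>\nu(p)$ shows that $\nu'(p)=e_0(\delta)\nu(p)$ is positive and finite. So $\widehat\EE$ contains the $p$-adic integers $\ZZ_p$. We can write $\widehat\DD=\ZZ_p[X]/(F)$ with $F$ monic and of nonzero discriminant \cite[Ch.~II, \S5, and Ch.~III, \S6, Proposition~12]{Ser}. Lifts of the $\iota_\delta(X)$ are roots of $F$ in $\widehat\EE$ to arbitrarily high precision. The derivative of $F$ has bounded valuation at them for large $\delta$, since the discriminant lies in the ideal generated by $F$ and its derivative. Hensel's lemma gives an exact root, and so a homomorphism $\widehat\DD\to\widehat\EE$. It sends $p$, and hence $z$, to a nonzero non-unit. This proves (c).

Under the last hypothesis, $e_0(\delta)=1$ for all $\delta$. The embedding just constructed then sends $z$ to a uniformizer and is bijective on residue fields. By completeness it is onto.
\end{proof}

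\section{Time-Variant Encoding}\label{sec:tv}

By \cite[Theorem 7]{SL}, time-variant \emph{decoding} cannot improve any of the delays above. We now let the encoders vary as well. In a \emph{time-variant linear code} over $\FF_q$ on an acyclic network, every channel carries one symbol at each time $t\ge0$. On a non-source channel, this symbol is an arbitrary linear function of the symbols that entered the tail node up to time $t$. The delay is at most $k$ if, for every $t$, each receiver's inputs up to time $t+k$ determine the source symbols up to time $t$.

\begin{theorem}\label{thm:tv}
\emph{(a)} Let $\DD$ have residue field $\FF_q$. Every acyclic network with $N$ receivers and $\delta_\DD\le1$ has a time-variant linear code over $\FF_q$ with delay at most $2\lfloor\log_qN\rfloor+1$.

\emph{(b)} Fix a prime $p$. For every large power of two $n$, there is an acyclic network with at most $(2n^2)^{p+1}$ receivers and $\delta_{\ZZ_{(p)}}\le1$ on which every time-variant linear code over $\FF_p$ has delay at least $(\log_pn)/(p+1)-O(1)$.
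\end{theorem}

\begin{proof}
(a) Put $L=\lfloor\log_qN\rfloor+1$ and $\EE=\FF_{q^L}[(D)]$. Apply Theorem~\ref{thm:upper}(b) to the residue map $\DD\to\FF_q\subseteq\FF_{q^L}$. It gives an $\EE$-LNC of delay at most $1$ whose coefficients have constant terms in $\FF_q$.

Represent each element of $\FF_{q^L}$ by $L$ consecutive symbols in a fixed basis over $\FF_q$. The constant terms act symbol by symbol, and the other terms involve only earlier blocks. So no node has to wait for the end of a block. Each source block is determined once the next block has been received, which gives delay at most $2L-1$.

(b) Index the source channels by an $\FF_2$-vector space $V$ of size $n$, and mark them. Let $S$ range over the supports of the $2n$ affine functions $V\to\FF_2$. For each nonempty $S$, compute a marked channel $y_S$ from the source channels in $S$.

Add a receiver for every $(p+1)$-set $T\subseteq V$ and every family $(S_i)_{i\in T}$ with $S_i\cap T=T\setminus\{i\}$. It taps the $y_{S_i}$ and all source channels outside $T$. With all coefficients equal to $1$, its determinant is, up to sign, that of the all-one matrix of order $p+1$ minus $\mx I$. This is $\pm p$, so $\delta_{\ZZ_{(p)}}\le1$.

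Now take a time-variant linear code of delay $k$. An \emph{impulse} is a $1$ at time $0$ followed by zeros. Within each $S$, colour $i\in S$ by the response of $y_S$, at times $0,\dots,k$, to an impulse on source channel $i$ alone. There are $C=p^{k+1}$ colours.

No receiver can have $T\setminus\{i\}$ monochromatic in $S_i$ for every $i\in T$. Otherwise send impulses on all of $T$ and zeros elsewhere. Each $y_{S_i}$ then carries a sum of $p$ equal responses up to time $k$. The receiver sees only zeros up to that time and cannot decode.

Choose $S$ uniformly at random. For $X\subseteq V$, let $\sigma(X)$ be the probability that $X$ is a monochromatic subset of $S$. Let $Z(X)$ be the intersection of all $S$ for which it is, with $Z(X)=V$ if there is none. The events $i\in S$ are pairwise independent and have probability $1/2$. By Chebyshev's inequality, $\Pr[Z\subseteq S]\le1/|Z|$ for nonempty $Z$. Hence $|Z(X)|\,\sigma(X)\le1$.

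By the observation on receivers, every $(p+1)$-set $T$ has an element $i$ with $i\in Z(T\setminus\{i\})$. Since $\sigma(T)\le\sigma(T\setminus\{i\})$,
\[
\sum_{|T|=p+1}\sigma(T)\le\sum_{|X|=p}|Z(X)|\,\sigma(X)\le n^p .
\]
With probability at least $1/2$ we have $|S|\ge n/2$, and then some colour class has at least $n/(2C)$ elements. Thus
\[
\frac12\binom{\lceil n/(2C)\rceil}{p+1}\le n^p .
\]
This forces $C=\Omega(n^{1/(p+1)})$, which is the stated bound on $k$.
\end{proof}

\section{Summary}

DVR-based LNC was introduced as a generalization of CNC with the same multicast rate. We have shown that it can give a much smaller decoding delay. On suitable cyclic networks with $O(n)$ nodes, a $p$-adic code has delay at most $2$, while scalar CNC over every field needs delay $\Omega(\sqrt n)$. On other networks the roles are reversed.

For a DVR with finite residue field, the delay that can be guaranteed after changing to another DVR is given exactly by homomorphisms between truncations of the two rings. A guarantee exists at every delay only when the first completion embeds in the second.

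The polynomial lower bounds concern scalar time-invariant codes, and we do not know whether the exponent $1/2$ is optimal. Against time-variant linear codes over the same alphabet, the worst-case advantage of a $p$-adic code of delay $1$ on acyclic networks is of order $\log N$. We leave open whether $p$-adic codes of a larger constant delay can have a polynomial advantage over those codes too.

\end{document}
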